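# Robust One-bit Compressive Sensing in Time Nearly Linear in the Number of Bits

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yi and Jin (2014) recover an $n$-dimensional vector from $m$ one-bit measurements corrupted by an unknown noise model. Their sample complexity for error $\epsilon$ is $O(s\log n/\epsilon^2)$ for exactly $s$-sparse vectors and $O(s\log n/\epsilon^4)$ for approximately sparse ones, and decoding takes $O(mn)$ time. We improve this result by redesigning the measurements, with no further assumption on the form of the noise. First, we obtain the same guarantee with decoding time $m\cdot\mathrm{polylog}(mn)$, using non-adaptive isotropic measurement vectors. Second, if longer measurement vectors are allowed and a lower bound on the signal correlation is known, we reduce the two sample complexities to $\tilde O(s/\epsilon)$ and $\tilde O(s/\epsilon^2)$, still non-adaptively and in nearly linear time. Both results are optimal up to logarithmic factors in their respective settings.

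## 1. Introduction

In one-bit compressive sensing (Boufounos & Baraniuk, 2008), a sparse unit vector $x_*\in\mathbb R^n$ is observed through bits $y_i$ that depend on the inner products $x_*^\top u_i$. In the robust model of Plan & Vershynin (2013), the mean of $y_i$ is $\theta(x_*^\top u_i)$ for an unknown function $\theta$, called the link. The link may be discontinuous and need not be monotone.

The main theorem of Zhang, Yi and Jin (2014) states that, for independent Gaussian $u_i$, it suffices to soft-threshold and normalize $\frac1m\sum_i y_iu_i$. The number of bits is logarithmic in $n$, but forming this sum takes $mn$ operations. We show that this cost can be avoided.

- We prove the guarantee of their Theorem 1, with the same dependence on every parameter, for a decoder running in time $\tilde O(m)$. The entries of each measurement vector are uncorrelated standard Gaussians, although they are no longer independent.
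- With amplified measurement vectors, we improve the errors from $\tilde O((s/m)^{1/2})$ and $\tilde O((s/m)^{1/4})$ to $\tilde O(s/m)$ and $\tilde O((s/m)^{1/2})$. This holds for every admissible link, without adaptivity.
- We give lower bounds showing that these rates are nearly optimal, and that isotropic measurements cannot attain the faster ones.

Here $\tilde O$ hides polylogarithmic factors. As in the original theorem, all guarantees hold with high probability for each fixed $x_*$.

## 2. Related Work

For an unknown link, Plan, Vershynin & Yudovina (2017) extend the bounds above to general signal sets and replace $\log n$ by $\log(en/s)$. Faster rates are known when there is little noise. Without noise, Gaussian measurements give sample complexity $\tilde O(s/\epsilon)$ for exactly sparse vectors (Jacques et al., 2013; Matsumoto & Mazumdar, 2024) and $\tilde O(s/\epsilon^3)$ for approximately sparse ones (Chen & Yuan, 2024). Chen, Mazumdar & Yuan (2026) give a nearly matching lower bound for the latter. Matsumoto & Mazumdar (2025) treat a class of monotone links, and their bound returns to order $s/\epsilon^2$ when a constant fraction of the bits is wrong.

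All these decoders use a dense $m\times n$ matrix. Circulant matrices (Dirksen, Jung & Rauhut, 2017; Dirksen & Mendelson, 2023) speed up multiplication, but the time remains at least linear in $n$.

The closest work on fast decoding is that of Nakos (2017; 2019), who obtains sublinear time for the sign quantizer. To our knowledge, no published sublinear-time scheme handles an arbitrary unknown link.

*Table 1. Sample complexity and decoding time. The dependence on the noise level is omitted.*

| Reference | Noise | Measurement vectors | Exactly sparse | Approximately sparse | Time |
|---|---|---|---|---|---|
| Matsumoto & Mazumdar (2024); Chen & Yuan (2024) | none | i.i.d. Gaussian | $\tilde O(s/\epsilon)$ | $\tilde O(s/\epsilon^3)$ | $\Omega(mn)$ |
| Zhang, Yi & Jin (2014) | unknown link | i.i.d. Gaussian | $O(s\log n/\epsilon^2)$ | $O(s\log n/\epsilon^4)$ | $O(mn)$ |
| Theorem 1 | unknown link | isotropic | $O(s\log n/\epsilon^2)$ | $O(s\log n/\epsilon^4)$ | $\tilde O(m)$ |
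| Theorem 2 | unknown link | amplified | $\tilde O(s/\epsilon)$ | $\tilde O(s/\epsilon^2)$ | $\tilde O(m)$ |

We borrow several ideas. Compressing linearly before a one-bit Gaussian layer is due to Gopi et al. (2013). Our linear layer is CountSketch (Charikar et al., 2004), arranged as in ExpanderSketch (Larsen et al., 2016), which builds on Gilbert et al. (2017). We reprove its guarantee because our counters are unreliable and their accuracy depends on the norm of the whole sketch. In place of its clustering step we use a semidefinite program, in the spirit of Arora et al. (2008). Pairwise independent Walsh characters are familiar from the Goldreich–Levin algorithm, and refinement by thresholds appears in Baraniuk et al. (2017). The main new ingredients are two ways of reading a sketch through an unknown link, described in Sections 3.2 and 3.3.

## 3. Algorithms

### 3.1. Preliminary

Let $n\ge2$ and $\|x_*\|_2=1$. Given the measurement vectors and all randomness used to design them, the bits $y_i\in\{\pm1\}$ are independent with means $\theta(x_*^\top u_i)$, where $\theta:\mathbb R\to[-1,1]$ is measurable and unknown. We assume
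$$\lambda:=\mathrm E_{g\sim\mathcal N(0,1)}[\theta(g)g]>0 .$$
The vector $x_*$ is *exactly sparse* if $\|x_*\|_0\le s$, and *approximately sparse* if $\|x_*\|_1\le\sqrt s$, where $1\le s\le n$. The letters $c,C$ denote positive absolute constants. Time counts arithmetic operations and table look-ups. The decoder's tables are drawn together with the measurement vectors, and their size obeys the same bound as the time.

A *signed hashing* is a map $S:\mathbb R^n\to\mathbb R^B$ of the form
$$(Sz)_b=\sum_{j:\,h(j)=b}\sigma(j)z_j,\qquad h:[n]\to[B],\quad \sigma:[n]\to\{\pm1\}.$$
It is *regular* for $z$ if $\big|\|Sz\|_2^2-\|z\|_2^2\big|\le25\|z\|_2^2/\sqrt B$.

A *reading* of $S$ is a random vector $\tilde v\in\mathbb R^B$ generated from $S$ and fresh randomness. It is *$(\eta,A)$-accurate* for $z$ if
$$\Pr\big(|\tilde v_b-(Sz)_b|>\eta\mid S\big)\le\tfrac1{100}\quad\text{whenever $S$ is regular for $z$ and }|(Sz)_b|\le2A .$$
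Both algorithms rely on the following lemma.

**Lemma 1.** *Let $B$ be a power of two, $t\ge0$, and $L=t+\log n+C$. There are $R=O(L)$ random signed hashings, whose joint law depends only on $n,B,t$, and a decoder with the following properties. The signs of each hashing are uniform, pairwise independent, and independent of $h$. From $\eta$ and one reading of each hashing, the decoder computes a list $\mathcal L\subseteq[n]$ in time $B\,\mathrm{poly}(L)$. It computes an estimate $\tilde z_j$ for any requested $j$ in time $\mathrm{poly}(L)$.*

*Suppose that $z\ne0$ satisfies*
$$\sum_j\min(1,z_j^2/\eta^2)\le B/100,\tag{1}$$
*and that the readings are $(\eta,A)$-accurate for $z$, where $\eta\le A\le\infty$. Then, with probability at least $1-e^{-t}$, every $j$ with $|z_j|\le A$ satisfies $|\tilde z_j-z_j|\le2\eta$, and every $j$ with $5\eta\le|z_j|\le A$ belongs to $\mathcal L$.*

### 3.2. A Passive Algorithm with Isotropic Measurements

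We want to read $B$ counters from $B$ bits in time $O(B\log B)$. A Gaussian matrix removes the bias caused by the link, but is slow to apply. A Walsh–Hadamard matrix is fast, but leaves a bias. The next lemma lets us measure with Gaussian vectors and decode with Walsh characters.

**Lemma 2.** *For every integer $K\ge1$ there is a coupling of $G\sim\mathcal N(0,1)$ and a uniform $\xi\in\{\pm1\}^K$ such that $q=\frac2{\sqrt K}\sum_k\xi_k$ satisfies*
$$\mathrm E\big(\mathrm E[q\mid G]-G\big)^2\le e^{-K/4}.$$

Given a signed hashing $S$ with $B=2^d$, we build a *block* of $B$ measurements indexed by $i\in\mathbb F_2^d$. Put $K=\lceil4\log B\rceil$. For $b\in[B]$ and $k\in[K]$, draw independent uniform $\alpha_{bk}\in\mathbb F_2^d$ and $\chi_{bk}\in\{\pm1\}$, and set
$$\xi_{ibk}=\chi_{bk}(-1)^{\langle i,\alpha_{bk}\rangle}.$$
Independently for each $(i,b)$, draw $G_{ib}$ from the conditional law of $G$ given $\xi=(\xi_{ibk})_{k}$. Write $G_i=(G_{ib})_b$. The measurement vectors of the block are $u_i=S^\top G_i$, and its reading is
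$$\tilde v_b=\frac2{\sqrt K}\sum_{k=1}^K\chi_{bk}\,\hat y(\alpha_{bk}),\qquad \hat y(\alpha)=\frac1B\sum_iy_i(-1)^{\langle i,\alpha\rangle}.\tag{2}$$
One fast Walsh–Hadamard transform gives all of $\tilde v$ in time $O(B\log B)$. The decoder never uses the $G_{ib}$.

Let $P_\gamma$ denote coordinatewise soft-thresholding, $P_\gamma(a)=\mathrm{sign}(a)(|a|-\gamma)_+$.

> **Algorithm 1.** Input: $n,m,t$ and the threshold $\gamma$.
> 1. Let $R$ be as in Lemma 1. If $m/R<10^4$, set $\bar z=0$ and go to step 4. Otherwise let $B$ be the largest power of two not exceeding $m/R$.
> 2. Draw the $R$ hashings, measure one block for each, and compute the readings (2).
> 3. Apply Lemma 1 with $\eta=C/\sqrt B$. Set $\bar z_j=\tilde z_j$ for $j\in\mathcal L$, and $\bar z_j=0$ otherwise.
> 4. Output $\hat x=P_\gamma(\bar z)/\|P_\gamma(\bar z)\|_2$ as a list of nonzero entries, with $0/0=0$.

**Theorem 1.** *Let $t\ge0$ and $\gamma=C'\sqrt{(t+\log n)/m}$ for a sufficiently large constant $C'$. Algorithm 1 uses at most $m$ non-adaptive measurement vectors, each with $\mathcal N(0,1)$ entries and $\mathrm E[u_iu_i^\top]=I$. Its decoding time is*
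$$O(m\log m)+m\,\mathrm{poly}(t+\log n).$$
*For every unit vector $x_*$, with probability at least $1-e^{-t}$,*
$$\|\bar z-\lambda x_*\|_\infty\le\gamma/2,\tag{3}$$
*and consequently*
$$\|\hat x-x_*\|_2\le\min\left\{\frac{3\gamma}\lambda\sqrt{\|x_*\|_0},\ \sqrt{\frac{3\gamma}\lambda\|x_*\|_1}\right\}.$$

**Remark.** These are the two bounds of Zhang, Yi and Jin (2014, Theorem 1), with no additional logarithmic factor. The algorithm does not need $s$, $\lambda$ or $\theta$. Its running time is within a polylogarithmic factor of the time needed to read the bits.

Some structure in the measurements, or some preprocessing of them, is necessary. With independent Gaussian entries, the coordinates outside the support are independent of the bits. Finding even a 1-sparse vector then requires inspecting $\Omega(n)$ coordinates.

### 3.3. A Passive Algorithm with Amplified Measurements

We now allow measurement vectors of any length. Assume that a number $0<\lambda_0\le\lambda$ is known, and put
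$$\Gamma=\lambda_0^{-2}\log^2(2/\lambda_0).$$
Draw a reference vector $u_0\sim\mathcal N(0,I)$, and let $\rho=u_0^\top x_*$ and $z=x_*/\rho$. Although $\rho$ is unknown, we know that $u_0^\top z=1$. Multiples of $u_0$ can therefore serve as exact thresholds.

**Lemma 3.** *Fix $u_0$ with $\frac1{100}\le|\rho|\le4$. The sign of $\rho$ can be found with probability $0.99$ from $O(\Gamma)$ measurements.*

*For any $a\in\mathbb R^n$ and $A\ge\eta>0$, there are $O(\Gamma A/\eta)$ non-adaptive measurements with the following property. If $|a^\top z|\le2A$, then their outcomes and $\mathrm{sign}(\rho)$ give, in linear time, an estimate within $\eta$ of $a^\top z$ with probability at least $0.99$. With adaptivity, $O(\Gamma\log^2(2A/\eta))$ measurements suffice.*

Applying Lemma 3 to each row of $S$ gives an $(\eta,A)$-accurate reading. Its cost per counter is proportional to the ratio of range to precision, so we use several scales $\eta$. The parameters are as follows, with $B_\eta$ rounded up to a power of two and $A_\eta=64\,\eta\,r(\eta)$.

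| | $\eta_0$ | $r(\eta)$ | $B_\eta$ |
|---|---|---|---|
| exactly sparse | $\epsilon/\sqrt s$ | $1/\epsilon$ | $100s$ |
| approximately sparse | $\epsilon^2/\sqrt s$ | $\eta/\eta_0$ | $10^4\sqrt s/\eta$ |

> **Algorithm 2.** Input: $n,s,\epsilon,\lambda_0$ and the type of sparsity.
> 1. Draw $u_0$ and estimate $\mathrm{sign}(\rho)$.
> 2. For $\eta=\eta_0,2\eta_0,4\eta_0,\dots$, up to the first value that is at least 100, apply Lemma 1 with $B_\eta$ buckets and $(\eta,A_\eta)$-accurate readings. Denote the estimates by $\tilde z_j^\eta$.
> 3. For each $j$ in any of the lists, start at the largest scale, and halve $\eta$ as long as $\eta>\eta_0$ and $|\tilde z^\eta_j|+2\eta\le A_{\eta/2}$. At the final scale, set $\bar z_j=\tilde z_j^\eta$ if $|\tilde z_j^\eta|>4\eta_0$. All other entries of $\bar z$ are zero.
> 4. Output $\bar z/\|\bar z\|_2$, multiplied by the estimated sign.

**Theorem 2.** *Let $0<\epsilon<1$ and $t\ge1$. Run $O(t)$ independent copies of Algorithm 2 with accuracy parameter $c\epsilon$. Let $\hat x$ be an output within $2\epsilon/3$ of more than half of the outputs, if there is one. Then $\|\hat x-x_*\|_2\le\epsilon$ with probability at least $1-e^{-t}$. The measurements are non-adaptive, and their number is*
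$$m=O\!\left(t\,\Gamma\,\frac s\epsilon\log^2\frac n\epsilon\right)\quad\text{or}\quad m=O\!\left(t\,\Gamma\,\frac s{\epsilon^2}\log^2\frac n\epsilon\right)$$
*for exactly or approximately sparse $x_*$, respectively. The decoding time is $m\,\mathrm{poly}(t+\log(n/\epsilon))$.*

**Corollary 1.** *With adaptive measurements and exactly sparse $x_*$, the same conclusion holds with $m=O(t\,\Gamma s\log n\log^2(2s/\epsilon))$.*

**Remark.** The adaptive algorithm of Zhang, Yi and Jin needs a known noise model and uses $O(\min(s\log n/\epsilon^2,\ s\sqrt n\log n/\epsilon))$ bits in the exactly sparse case. Up to logarithms, Theorem 2 removes the factor $\sqrt n$ without adaptivity or knowledge of the link. On the other hand, their vectors are selected from Gaussian samples, while ours are designed and may be longer by a factor $\mathrm{poly}(s/\epsilon)$. For scale-invariant links, such as random bit flips, our vectors can be rescaled to any length.

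### 3.4. Lower Bounds

**Theorem 3.** *Let $s\ge C$, $\lambda\le1/4$ and $\epsilon\le1/10$. In the approximately sparse case, assume also $n\ge s/\epsilon^2$. Suppose that a randomized non-adaptive scheme has error at most $\epsilon$ with probability at least $2/3$, for every $x_*$ in the class and every link with parameter $\lambda$. Then, for the exactly and approximately sparse classes respectively,*
$$m\ge\frac{cs}{\lambda^2\epsilon}\quad\text{and}\quad m\ge\frac{cs}{\lambda^2\epsilon^2}.$$
*If moreover $\mathrm E[u_iu_i^\top]\preceq I$ for all $i$, then, respectively,*
$$m\ge\frac{cs\log(en/s)}{\lambda^2\epsilon^2}\quad\text{and}\quad m\ge\frac{cs\log(en\epsilon^2/s)}{\lambda^2\epsilon^4}.$$

These are standard applications of Fano's inequality; compare Candès & Davenport (2013).

## 4. Analysis

### 4.1. Proof of Theorem 1

Fix $S$ and let $v=Sx_*$. For $i\ne i'$, the pair $(\xi_{ibk},\xi_{i'bk})$ is uniform on $\{\pm1\}^2$, and these pairs are independent over $(b,k)$. Thus the triples $(\xi_i,G_i,y_i)$ are pairwise independent. For each $i$, the pairs $((\xi_{ibk})_k,G_{ib})$, $b\in[B]$, are independent copies of the coupling in Lemma 2. In particular, $G_i\sim\mathcal N(0,I_B)$. The entries $\sigma(j)G_{i,h(j)}$ of $u_i$ are therefore standard Gaussian, and the random signs make them uncorrelated.

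Write $q_{ib}=\frac2{\sqrt K}\sum_k\xi_{ibk}$, so that $\tilde v_b=\frac1B\sum_iy_iq_{ib}$. Pairwise independence gives $\mathrm{Var}(\tilde v_b)\le4/B$. By Lemma 2,
$$\big|\mathrm E\tilde v_b-\mathrm E[\theta(v^\top G_i)G_{ib}]\big|=\big|\mathrm E\big[\theta(v^\top G_i)(\mathrm E[q_{ib}\mid G_{ib}]-G_{ib})\big]\big|\le e^{-K/8}\le B^{-1/2}.$$
Let $\varphi$ be the standard Gaussian density. For $v\neq0$, rotation invariance gives
$$\mathrm E[\theta(v^\top G_i)G_{ib}]=\kappa(\|v\|_2)\,v_b,\qquad\kappa(w)=\int\theta(p)\,p\,w^{-3}\varphi(p/w)\,dp .$$
We have $\kappa(1)=\lambda$. Since $|\theta|\le1$, differentiation under the integral shows that $|\kappa'|\le C$ on $[1/2,2]$.

If $S$ is regular for $x_*$, then $|\|v\|_2-1|\le25/\sqrt B\le1/2$, and hence $|\mathrm E\tilde v_b-\lambda v_b|\le C/\sqrt B$. By Chebyshev's inequality, the reading is $(\eta,\infty)$-accurate for $z=\lambda x_*$, with $\eta=C/\sqrt B$ and $C$ large. Condition (1) holds because $\lambda^2/\eta^2\le B/100$.

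Lemma 1 now gives $\|\bar z-\lambda x_*\|_\infty\le5\eta\le\gamma/2$, which is (3). If $m/R<10^4$, then $\gamma\ge2$ and (3) is trivial. The running time is $O(RB\log B)+B\,\mathrm{poly}(L)$.

The remaining step is the argument of Zhang, Yi and Jin. By their Lemma 1, $\hat x$ minimizes $-\bar z^\top x+\gamma\|x\|_1$ over $\|x\|_2\le1$. Comparing with $x_*$ and using (3),
$$\frac\lambda2\|\hat x-x_*\|_2^2\le\lambda(1-\hat x^\top x_*)\le\frac\gamma2\|\hat x-x_*\|_1+\gamma\|x_*\|_1-\gamma\|\hat x\|_1 .$$
The right side is at most $\frac{3\gamma}2\|x_*\|_1$. Coordinates outside the support of $x_*$ contribute nonpositively, so it is also at most $\frac{3\gamma}2\sqrt{\|x_*\|_0}\,\|\hat x-x_*\|_2$. The two bounds follow. ∎

### 4.2. Proof of Theorem 2 and Corollary 1

Consider one run with parameter $\epsilon$. With probability at least $0.98$, we have $\frac1{100}\le|\rho|\le4$ and the sign of $\rho$ is found. Condition on $u_0$ and on this event. Then $\frac14\le\|z\|_2\le100$.

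The left side of (1) is at most $s$ in the exactly sparse case. In the approximately sparse case it is at most $\|z\|_1/\eta\le100\sqrt s/\eta$. So (1) holds at every scale. There are $O(\log(2s/\epsilon))$ scales. Taking $L=O(\log(n/\epsilon))$, the conclusion of Lemma 1 holds at all of them with probability at least $0.99$.

At the largest scale, $|z_j|\le100\le A_\eta$. The test in step 3 preserves the condition $|z_j|\le A_\eta$, so the final estimate is within $2\eta$ of $z_j$. Let $e_j=|\bar z_j-z_j|$. There are three cases.

*The index $j$ is in no list.* If $|z_j|\ge5\eta_0$, then some scale has $5\eta\le|z_j|<10\eta\le A_\eta$, and $j$ would be listed. Hence $e_j=|z_j|<5\eta_0$.

*Step 3 stops at $\eta_0$.* If the estimate is discarded, then $e_j=|z_j|\le6\eta_0$. If it is kept, then $e_j\le2\eta_0\le|z_j|$.

*Step 3 stops at $\eta>\eta_0$.* Then
$$|z_j|+4\eta>A_{\eta/2}\ge16\,\eta\,r(\eta),$$
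so $|z_j|\ge12\,\eta\,r(\eta)$. The estimate is kept and $e_j\le2\eta$. This gives $e_j\le\epsilon|z_j|$ in the exactly sparse case, and $e_j^2\le\eta_0|z_j|$ in the approximately sparse case.

Summing over $j$, we obtain in the two cases
$$\|\bar z-z\|_2^2\le36s\eta_0^2+\epsilon^2\|z\|_2^2\le C\epsilon^2,\qquad\|\bar z-z\|_2^2\le6\eta_0\|z\|_1\le C\epsilon^2 .$$
Normalization multiplies the error by at most $2/\|z\|_2\le8$. With parameter $c\epsilon$, each run therefore has error at most $\epsilon/3$ with probability at least $0.9$. With probability at least $1-e^{-t}$, more than half of the runs do. In that case $\hat x$ exists and is within $2\epsilon/3$ of a successful output.

One scale uses $O(LB_\eta\Gamma A_\eta/\eta)$ measurements. The product $B_\eta A_\eta/\eta$ is $O(s/\epsilon)$ or $O(s/\epsilon^2)$, which gives the stated counts. The time bound follows from Lemmas 1 and 3.

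For Corollary 1, use only the scale $\eta_0=\epsilon/\sqrt s$, with $A=100$, $L=O(\log n)$ and the adaptive form of Lemma 3. Only the first two cases occur. ∎

### 4.3. Proof of Theorem 3

We use the links $\theta_1(p)=\lambda\sqrt{\pi/2}\,\mathrm{sign}(p)$ and $\theta_2(p)=\lambda\sqrt e\sin p$. Both have parameter $\lambda$ and absolute value at most $1/2$. Two bits with means $a,a'\in[-\frac12,\frac12]$ have Kullback–Leibler divergence at most $C(a-a')^2$.

For the first bound, draw $x_0$ uniformly from the unit sphere of $\mathbb R^s$, and a uniform unit vector $v\perp x_0$ in $\mathbb R^s$. Let $x_*=x_0\cos\phi+v\sin\phi$, where $\phi=\arcsin(8\epsilon)$. Any fixed hyperplane through the origin separates $x_*$ from $x_0$ with probability at most $\phi/\pi$. Under $\theta_1$, comparison with the law of the bits at $x_0$ shows that the mutual information between $v$ and the bits, given $x_0$ and the design, is at most $Cm\lambda^2\epsilon$.

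Given $x_0$, the set of $v$ for which a fixed output is accurate has diameter at most $1/4$, and hence probability at most $e^{-(s-1)/8}$. Fano's inequality gives $m\lambda^2\epsilon\ge cs$.

For the other bounds, let $k=\lfloor s/2\rfloor$ in the exactly sparse case and $k=\lfloor s/(100\epsilon^2)\rfloor$ in the approximately sparse case. Take a standard $\frac12$-separated family of $\exp(ck\log(en/k))$ unit $k$-sparse vectors $v\in\mathbb R^{n-1}$. The vectors $(\sqrt{1-25\epsilon^2},\,5\epsilon v)$ belong to the class, and their mutual distances lie in $[2.5\epsilon,10\epsilon]$.

Under $\theta_1$, each bit carries information at most $C\lambda^2$. Under $\theta_2$, if $\mathrm E[u_iu_i^\top]\preceq I$, each bit contributes at most $C\lambda^2\epsilon^2$ to the divergence between two members of the family. Fano's inequality gives the three remaining bounds. ∎

### 4.4. Proof of Lemma 1

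**The hashings.** There is a constant $D$ such that, for every large $N$, some graph on $[N]$ has maximum degree at most $D$ and Laplacian spectral gap at least 2. For unit vectors $f_1,\dots,f_N$, such an expander satisfies
$$\sum_{\{r,r'\}\text{ an edge}}(1-f_r^\top f_{r'})\ge\frac1N\sum_{r,r'\in[N]}(1-f_r^\top f_{r'}).\tag{4}$$
Fix such a graph with $N=\lceil4L/(\beta\log L)\rceil$, where $\beta=1/(100D)$. We call its vertices *positions*. The constant in the definition of $L$ is taken large in terms of $D$.

Let $Q$ be a power of two in $[L^5,2L^5)$. Encode each $j\in[n]$ as $\mathrm{Enc}(j)\in\mathbb F_Q^N$, using a Reed–Solomon code of dimension $\lceil\log n/\log Q\rceil\le N/2$. Up to $N/4$ errors can be corrected in time $\mathrm{poly}(L)$.

Give each $j$ a *group* $\pi(j)\in[B]$ and *names* $\nu_r(j)\in[Q]$ for $r\in[N]$, all independent and uniform. The *symbol* of $j$ at position $r$ is
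$$\psi_r(j)=\big(\pi(j),\ \nu_r(j),\ (\nu_{r'}(j))_{r'\sim r},\ \mathrm{Enc}(j)_r\big).$$
There are at most $BQ^{D+2}$ possible symbols at each position.

For each $r$, take $T=\lceil C\log L\rceil$ hashings. Each has fresh independent signs and $h=F\circ\psi_r$, where $F$ is a fresh uniformly random map from symbols to $[B]$. Finally, take $\lceil CL\rceil$ independent *estimation* hashings, with pairwise independent uniform $h$ and 4-wise independent signs. In total there are $O(L)$ hashings. The decoder stores the maps $F$ and the seeds of the estimation hashings. It does not need $\pi$, the names, or the other signs.

**The decoder.** The estimate $\tilde z_j$ is the median of $\sigma(j)\tilde v_{h(j)}$ over the estimation hashings.

To form the list, enumerate all possible symbols $\psi$ at each position. Call $\psi$ *present* if $|\tilde v_{F(\psi)}|>2\eta$ for more than half of the $T$ hashings. Keep it if no other present symbol has the same position, group and name.

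For each group, form a graph whose vertices are its kept symbols. Join two symbols if their positions are adjacent and each records the name of the other. This graph has at most $NQ$ vertices. Among positive semidefinite matrices $M$ with unit diagonal and nonnegative entries, minimize
$$\Phi(M)=\sum_{\{a,b\}\text{ an edge}}(1-M_{ab})+\frac1{2N}\sum_{a,b}M_{ab}$$
to within an additive error of 1.

For each vertex $a$, let $\mathcal W_a=\{b:M_{ab}\ge1/2\}$. Form a word by taking, at each position, the code letter of any member of $\mathcal W_a$ at that position, or 0 if there is none. Decode the word, and add the result, if any, to $\mathcal L$. The total time is $B\,\mathrm{poly}(L)$.

**Two elementary estimates.** Put $w_l=\min(1,z_l^2/\eta^2)$ and $\mu_l=z_l^2/\|z\|_2^2$. For any fixed set $J$,
$$\Pr\Big(\Big|\sum_{l\in J}\sigma(l)z_l\Big|>\eta\Big)\le\sum_{l\in J}w_l .\tag{5}$$
This is trivial if some $w_l=1$ with $l\in J$, and is Chebyshev's inequality otherwise. Also, $\|Sz\|_2^2/\|z\|_2^2$ has mean 1 and variance
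$$4\sum_{l<j}\mu_j\mu_l\Pr(h(j)=h(l)).\tag{6}$$
If (6) is at most $6/B$, then $S$ is regular with probability at least $0.99$.

**Accuracy of the estimates.** Let $|z_j|\le A$. An estimation hashing is regular with probability at least $0.99$. By (1) and (5), the other coordinates in the bucket of $j$ contribute at most $\eta$ in absolute value with probability at least $0.99$. In that case the counter has absolute value at most $2A$. Thus $|\sigma(j)\tilde v_{h(j)}-z_j|\le2\eta$ with probability at least $0.97$. The median fails with probability at most $e^{-2L}$.

**The groups are well spread.** Let $Y_j=\sum_{l<j}\mu_l\mathbf 1\{\pi(l)=\pi(j)\}$. We claim that, with probability at least $1-(n+1)e^{-2L}$,
$$\sum_{l\ne j:\ \pi(l)=\pi(j)}\big(w_l+\min(1,B\mu_l)\big)\le3L\quad\text{for all }j,\qquad\sum_j\min(1,B\mu_jY_j)\le3L.\tag{7}$$
Given $\pi(j)$, the first sum has independent terms in $[0,2]$ and mean at most 2. In the second sum, the $j$-th term lies in $[0,1]$ and has conditional mean at most $\mu_j$ given $\pi(1),\dots,\pi(j-1)$. Each sum $X$ therefore satisfies $\mathrm Ee^X\le C$, and Markov's inequality proves the claim. From now on, fix $\pi$ satisfying (7).

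**Most positions are good.** Fix $j$ with $5\eta\le|z_j|\le A$. Call position $r$ *clean* if both of the following hold.

(i) The coordinates $l\ne j$ with $\pi(l)=\pi(j)$ and $\nu_r(l)=\nu_r(j)$ have $\sum w_l\le1/100$.

(ii) We have $\sum_k\mu_kY_k'\le1/B$, where $Y_k'=\sum_{l<k}\mu_l\mathbf 1\{\pi(l)=\pi(k),\ \nu_r(l)=\nu_r(k)\}$.

By (7), condition (i) fails with probability at most $300L/Q$. For (ii), subadditivity of $\min(1,\cdot)$ and (7) give
$$\mathrm E\min(1,B\mu_kY'_k)\le\frac{\min(3L,\,B\mu_kY_k)}Q\le\frac{3L}Q\min(1,B\mu_kY_k).$$
If (ii) fails, then $\sum_k\min(1,B\mu_kY_k')\ge1$, which has probability at most $9L^2/Q$. Cleanliness depends only on $\nu_r$. So positions fail to be clean independently, each with probability at most $L^{-2}$.

Now fix the names as well, and let $r$ be clean. By (ii), each of its hashings has variance (6) at most $6/B$. Consider a possible symbol $\psi$ with group $\pi(j)$ and name $\nu_r(j)$. The coordinates in bucket $F(\psi)$, omitting $j$ when $\psi=\psi_r(j)$, have expected total weight $\sum w_l$ at most $2/100$, by (i) and (1).

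By (5) and the accuracy of the readings, the following holds with probability at least $0.96$. If $\psi=\psi_r(j)$, then $\tilde v_{F(\psi)}$ is within $2\eta$ of $\sigma(j)z_j$. Otherwise it is within $2\eta$ of 0.

Call $r$ *good* if $\psi_r(j)$ is kept. A union bound over the symbols shows that a clean position fails to be good with probability at most $Q^{D+1}e^{-cT}\le L^{-2}$. Given the names, these failures are independent.

For each of the two kinds of failure, the probability of at least $\beta N/2$ occurrences is at most
$$\big(2e/(\beta L^2)\big)^{\beta N/2}\le L^{-\beta N/2}\le e^{-2L}.$$
Hence, with probability at least $1-2e^{-2L}$, all but at most $\beta N$ positions are good.

**The program finds $j$.** Let $\mathcal W=\{\psi_r(j):r\text{ good}\}$. Members of $\mathcal W$ at adjacent positions are joined. A neighbor of $\psi_r(j)$ at position $r'$ must have name $\nu_{r'}(j)$. It is therefore unique, and it lies in $\mathcal W$ if $r'$ is good. Thus at most $D\beta N$ edges leave $\mathcal W$. Put
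$$E_1=\sum_{a,b\in\mathcal W}(1-M_{ab}),\qquad E_2=\sum_{a\in\mathcal W,\ b\notin\mathcal W}M_{ab}.$$
Write $M$ as a Gram matrix of unit vectors. Apply (4), giving each good position the vector of its member of $\mathcal W$, and every other position the vector of one fixed member. This yields
$$\sum_{\text{edges inside }\mathcal W}(1-M_{ab})\ge E_1/N-D\beta N .$$
Let $M'$ equal 1 on $\mathcal W\times\mathcal W$, equal 0 between $\mathcal W$ and its complement, and equal $M$ elsewhere. It is feasible, so
$$-1\le\Phi(M')-\Phi(M)\le-\Big(\frac{E_1}N-D\beta N\Big)+D\beta N+\frac{E_1}{2N}-\frac{E_2}N .$$
Since $\beta N\ge1$, we get $E_1+E_2\le6D\beta N^2$.

As $|\mathcal W|\ge N/2$, some row $a\in\mathcal W$ contributes at most $12D\beta N$ to this sum. Then $|\mathcal W_a\triangle\mathcal W|\le24D\beta N$. The word formed from $\mathcal W_a$ differs from $\mathrm{Enc}(j)$ in at most $(24D+1)\beta N\le N/4$ places, so $j\in\mathcal L$.

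A union bound over $j$ gives total failure probability at most $5ne^{-2L}\le e^{-t}$. ∎

### 4.5. Proof of Lemma 2

We use the Skorokhod embedding of the simple random walk. Let $W$ be a standard Brownian motion and $\tau_0=0$. Let $\tau_k$ be the first time after $\tau_{k-1}$ at which $|W-W(\tau_{k-1})|=2/\sqrt K$, and let $\xi_k$ be the sign of this increment. Then $\xi$ is uniform and $q=W(\tau_K)$. Set $G=W(1)$.

By optional stopping, the conditional mean of $q$ given the path up to time 1 is $W(\tau_K\wedge1)$. Jensen's inequality gives
$$\mathrm E\big(\mathrm E[q\mid G]-G\big)^2\le\mathrm E\big(W(\tau_K\wedge1)-W(1)\big)^2=\mathrm E(1-\tau_K)_+\le\Pr(\tau_K\le1).$$
The exit time $\tau$ from $[-h,h]$ satisfies $\mathrm Ee^{-p\tau}=1/\cosh(h\sqrt{2p})$. Taking $p=K/8$, we obtain
$$\Pr(\tau_K\le1)\le e^{K/8}(\cosh1)^{-K}\le e^{-K/4}.$$
∎

### 4.6. Proof of Lemma 3

**A sign test.** Let $c_0=10^{-4}$. Suppose that $\zeta=b^\top x_*$ satisfies $c_0\le|\zeta|\le1$ for a given vector $b$. We show that $O(\Gamma\log(2/p))$ measurements determine $\mathrm{sign}(\zeta)$ with probability at least $1-p$.

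Let $\Theta(w)=\mathrm E\,\theta(g+w)$ with $g\sim\mathcal N(0,1)$. Its derivatives are $\Theta^{(k)}(w)=\mathrm E[\theta(g+w)\mathrm{He}_k(g)]$, where $\mathrm{He}_k$ is the $k$-th Hermite polynomial. Hence $\Theta'(0)=\lambda$ and $|\Theta^{(k)}|\le\sqrt{k!}$.

Bernstein's inequality states that $|f'(0)|\le J\max_{[-1,1]}|f|$ for polynomials $f$ of degree at most $J$. By duality and Carathéodory's theorem, there is a finitely supported signed measure $\omega$ on $[-1,1]$, with total variation $\|\omega\|\le J$, such that $\int f\,d\omega=f'(0)$ for all these polynomials. Taylor's theorem gives
$$\Big|\int\Theta(w\zeta)\,d\omega(w)-\lambda\zeta\Big|\le\frac J{\sqrt{(J+1)!}}\le\frac{c_0\lambda_0}2$$
for a suitable $J=O(\log(2/\lambda_0))$.

Draw $w$ from $|\omega|/\|\omega\|$, and measure with the vector $u'+wb$, where $u'\sim\mathcal N(0,I)$ is fresh. The decoder does not need $u'$. Since $\|x_*\|_2=1$, the resulting bit $y$ has conditional mean $\Theta(w\zeta)$ given $w$. The variable $y\,\|\omega\|\,\mathrm{sign}(\omega(\{w\}))$ is bounded by $J$ and has mean $\int\Theta(w\zeta)\,d\omega(w)$. This mean has the sign of $\zeta$ and absolute value at least $c_0\lambda_0/2$. Hoeffding's inequality completes the test. Taking $b=u_0/4$ determines $\mathrm{sign}(\rho)$.

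**A ladder of thresholds.** Let $\Delta_i=2^i\eta$, and let $I$ be the least integer with $\Delta_I\ge2A$. For every $1\le i\le I$ and every $\tau\in\frac{\Delta_i}4\mathbb Z\cap[-2\Delta_I,2\Delta_I]$, perform the sign test with $p=2^{-i}/1000$ on
$$b=\frac{a-\tau u_0}{8\Delta_i},\qquad\text{for which}\qquad b^\top x_*=\frac{\rho\,(a^\top z-\tau)}{8\Delta_i}.$$
The number of measurements is $O\big(\Gamma\sum_i i\,2^{I-i}\big)=O(\Gamma A/\eta)$. If $\Delta_i/8\le|a^\top z-\tau|\le2\Delta_i$, then $c_0\le|b^\top x_*|\le1$. In that case the test and $\mathrm{sign}(\rho)$ decide whether $a^\top z>\tau$, with probability at least $1-p$.

The decoder starts from $\tau_I=0$. It maintains a point $\tau_i\in\frac{\Delta_i}4\mathbb Z$ with $|a^\top z-\tau_i|\le\Delta_i$. At level $i$ it inspects the nine grid points in $[\tau_i-\Delta_i,\tau_i+\Delta_i]$, all of which lie in $[-2\Delta_I,2\Delta_I]$. It lets $\tau_{i-1}$ be the largest one reported to lie below $a^\top z$, or the left endpoint if there is none.

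If the tests at distance at least $\Delta_i/8$ from $a^\top z$ are correct, then
$$a^\top z-\tfrac38\Delta_i\le\tau_{i-1}\le a^\top z+\tfrac18\Delta_i,$$
so the invariant is preserved. Different levels use independent measurements. Hence $|a^\top z-\tau_0|\le\eta$, except with probability at most $9\sum_i2^{-i}/1000<0.01$.

An adaptive scheme performs only the nine inspected tests at each level, at a total cost of $O(\Gamma I^2)$. ∎

## 5. Conclusion

The guarantee of Zhang, Yi and Jin for an unknown link can be achieved in time nearly linear in the number of bits. When longer measurement vectors are allowed, both error exponents double, and this is optimal for non-adaptive schemes.

The results are theoretical: the constants and the logarithmic powers in the running time are large. We leave open whether there is a practical decoder with the same guarantees, and whether $\log n$ in Theorem 1 can be replaced by $\log(en/s)$ in the Euclidean error bounds.
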